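\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}
\setlist[itemize]{itemsep=1pt,topsep=2pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\NPP}{\mathbb N^{*}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Prox}{Prox}
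\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Argmin}{Argmin}
\let\leq\leqslant
\let\geq\geqslant

\title{\sffamily How far can FISTA rebound when there is no minimizer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bauschke, Bui, and Wang showed that the best function value found by FISTA tends to
the infimum even if there is no minimizer. We determine how far the last value can
climb back above the best one. We treat constant step sizes with the parameters
$\tau_n$ of these authors, and prescribed step-decay schedules $(\gamma_n)$ with the
classical parameters, assuming in both cases that $\gamma_n\tau_n^2\to+\infty$. On
problems that are unbounded below, the worst asymptotic ratio of this rebound to the
progress made is an explicit number $\varrho$, attained by a single problem in
$\ell^2$. For classical FISTA with constant step size, $\varrho=1/4$, and this bound
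holds at every iteration.

The function values always converge to the minimum when one exists. They converge to
the infimum on all problems that are bounded below if and only if $\varrho<+\infty$.
They do so on all problems if $\varrho<1$, and not if $\varrho>1$. Both kinds of
failure occur for step sizes that decay arbitrarily slowly.
\end{abstract}

\section{Introduction}

Throughout,
\begin{equation}
\boxed{\ \HH\text{ is a real Hilbert space},\quad f\colon\HH\to\RR,\quad
g\colon\HH\to\left]-\infty,+\infty\right],\quad h\coloneqq f+g.\ }
\end{equation}
The inner product and the norm are written $\scal{\cdot}{\cdot}$ and $\norm{\cdot}$,
and $\NPP\coloneqq\{1,2,\ldots\}$. Our standing hypotheses are these.

\begin{assumption}\label{a:1}\
\begin{enumerate}[label=\bfseries(A\arabic*)]
\item $(\gamma_n)_{n\in\NPP}$ is a decreasing sequence in $\left]0,+\infty\right[$;
\item $f$ is convex and has a $(1/\gamma_1)$-Lipschitz continuous gradient;
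\item $g$ is a proper lower semicontinuous convex function.
\end{enumerate}
\end{assumption}

The method of Nesterov \cite{Nes} and of Beck and Teboulle \cite{BT} for minimizing
$h$ depends on a sequence $(\tau_n)_{n\in\NPP}$ in $\left[1,+\infty\right[$.

\begin{algorithm}[FISTA]\label{alg}
Given $x_0\in\HH$, put $y_1\coloneqq x_0$ and, for $n\in\NPP$,
\begin{equation}
x_n\coloneqq\Prox_{\gamma_ng}\big(y_n-\gamma_n\nabla f(y_n)\big),\quad
y_{n+1}\coloneqq x_n+\alpha_n(x_n-x_{n-1}),\quad\text{where }
\alpha_n\coloneqq\frac{\tau_n-1}{\tau_{n+1}}.
\end{equation}
\end{algorithm}

The sequences $(\gamma_n)$ and $(\tau_n)$ are fixed in advance. A \emph{problem} is a
choice of $(\HH,f,g,x_0)$ that satisfies Assumption~\ref{a:1}. We write
\begin{equation}
\boxed{\ h_n\coloneqq h(x_n)\quad\text{and}\quad m_n\coloneqq\min_{1\leq k\leq n}h_k.\ }
\end{equation}
Bauschke, Bui, and Wang \cite{BBW} studied a constant step size together with the
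condition
\begin{equation}\label{e:tau}
(\forall n\in\NPP)\quad 1\leq\tau_n\leq\tau_{n+1}\leq\frac{1+\sqrt{1+4\tau_n^2}}{2}.
\end{equation}
We call $(\tau_n)$ \emph{classical} if $\tau_1=1$ and the last inequality is always an
equality. Without assuming that $h$ has a minimizer, they proved that $m_n\to\inf h$
\cite[Theorem~5.3]{BBW}. They obtained $h_n\to\inf h$ in three cases: when $(\tau_n)$
is bounded; when it is classical (see also \cite{VSBV}); and when $\inf h>-\infty$ and
$\sup n/\tau_n<+\infty$. Their Problem~P1 asks about the general case. What has to be
controlled is the \emph{rebound} $h_n-m_n$, and the usual estimates do this through the
distance to a minimizer.

\emph{Our goal is to find the exact size of the rebound relative to the progress made,
and to deduce from it where convergence of the function values breaks down.}

We consider two families of parameters.

\begin{assumption}\label{a:2}
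We have $a_n\coloneqq\gamma_n\tau_n^2\to+\infty$, and one of the following holds:
\begin{itemize}[leftmargin=3em]
\item[\textbf{(C)}] (constant step) $\gamma_n\equiv\gamma$ and $(\tau_n)$ satisfies
\eqref{e:tau}.
\item[\textbf{(D)}] (step decay) $(\tau_n)$ is classical, and there is $\eta>1$ such
that, for every $n\in\NPP$, either $\gamma_{n+1}=\gamma_n$ or
$\gamma_{n+1}\leq\gamma_n/\eta$.
\end{itemize}
\end{assumption}

Case (D) is modelled on the backtracking scheme of \cite{BT}, which cuts the step size
without changing $\tau_n$. Here, however, the cuts are prescribed, and there may be
infinitely many of them.

Let $(\xi_n)_{n\in\NN}$ be the output of Algorithm~\ref{alg} for $\HH=\RR$,
$f\colon t\mapsto-t$, $g=0$, and $\xi_0=0$. This is the problem of
\cite[Example~5.7]{BBW}, and it turns out to govern all the others. Set
\begin{equation}\label{e:rho}
\boxed{\ d_n\coloneqq\xi_n-\xi_{n-1},\quad p_n\coloneqq(\tau_n-1)d_n,\quad
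\varrho\coloneqq\varlimsup_{n}\ \frac1{a_n}\max_{1\leq k\leq n}\frac{p_k^2}{2\xi_k}
\in[0,+\infty].\ }
\end{equation}
Under Assumptions~\ref{a:1} and~\ref{a:2}, our \textbf{main results} are as follows.
\begin{itemize}
\item If $\inf h=-\infty$, then $\varlimsup(h_n-m_n)/|m_n|\leq\varrho$
(Theorem~\ref{t:upper}). For every choice of the parameters, equality holds for some
problem in $\ell^2$ (Theorem~\ref{t:lower}).
\item We have $h_n\to\inf h$ for all problems with $\inf h>-\infty$ if and only if
$\varrho<+\infty$. We have $h_n\to\inf h$ for all problems if $\varrho<1$, and not if
$\varrho>1$ (Corollary~\ref{c:class}). In the counterexamples
$\varlimsup h_n=+\infty$, although the same parameters give $h_n-\min h=O(1/a_n)$
whenever a minimizer exists.
\item Classical FISTA with constant step size never gives back more than a quarter of
its progress: if $x_0\in\dom h$, then
\begin{equation}\label{e:quarter}
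(\forall n\in\NPP)\quad h_n-m_n\leq\tfrac14\big(h(x_0)-m_n\big)
\end{equation}
(Theorem~\ref{t:quarter}). The constant is optimal already for smooth functions on the
real line (Example~\ref{ex:quarter}).
\end{itemize}
For instance, dividing the step size by $\eta$ along a sufficiently sparse infinite
sequence of iterations gives $\varrho=\eta/4$ (Example~\ref{ex:sparse}). Division by
$3$ is then safe on every problem, whereas division by $5$ is not, however rarely it is
done. The counterexamples in Theorem~\ref{t:lower} are infinite-dimensional and use a
nonsmooth $g$. When $\varrho=1$, we do not decide whether $h_n\to\inf h$ for all
problems.

There are two \textbf{further consequences}. Problem~P1 of \cite{BBW} has a positive
answer (Corollary~\ref{c:P1}). The answer becomes negative if the monotonicity of
$(\tau_n)$ is removed from \eqref{e:tau}, even when $\sup n/\tau_n<+\infty$
(Example~\ref{ex:nonmon}).

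Let us place these results in the literature. For solvable problems, the iterates of
classical FISTA are now known to converge weakly \cite{JR,BFN}, though not always
strongly \cite{weak}, and limits to improving the rate appear in \cite{Yang}. For smooth
functions that are unbounded below, Sakabe \cite{Sak} describes the speed and direction
of escape by means of the point of minimal norm in the closure of $\dom f^*$. The
unaccelerated method is monotone and has no rebound; see \cite[Theorem~4.2]{BN} for its
behaviour without minimizers. The closest predecessor of \eqref{e:quarter} that we know
is the same inequality with $1$ in place of $1/4$, which follows from the decrease of
the mechanical energy (see \cite{AC} and \cite[Lemma~5.2]{BBW}). We have not found
$\varrho$, or the separation of the three classes of problems, in earlier work.

Several ingredients are borrowed. The energy in Lemma~\ref{l:E} is standard
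\cite{BT,CD,BBW}. Lemma~\ref{l:F} uses the fact that $x_n$ is a running average of an
auxiliary sequence, which is also central to \cite{JR,BFN}. Linear slopes that end at an
obstacle are familiar worst cases in performance estimation \cite{THG}, and related
traps give last-iterate lower bounds for gradient norms in \cite{VG}. The extremal role
of $|\cdot|$ for the continuous dynamics was shown in \cite{AAD}, and the use of fresh
orthogonal directions goes back to \cite{NY}. The new steps are the convex envelope
argument of Proposition~\ref{p:rebound} and the construction in Lemma~\ref{l:store},
which preserves the speed of an orbit from one cut of the step size to the next.

Sections~\ref{s:aux} and~\ref{s:one} contain auxiliary and one-step results.
Section~\ref{s:par} is devoted to the parameters and to computing $\varrho$. Upper
bounds are proved in Section~\ref{s:upper}, and the matching examples are built in
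Section~\ref{s:lower}. Section~\ref{s:open} lists open problems.

The words ``increasing'' and ``decreasing'' are meant in the weak sense,
$t_+\coloneqq\max\{t,0\}$, and a maximum over an empty set of indices is $0$. Other
notation is that of \cite{BC}.

\section{Auxiliary results}\label{s:aux}

Assumptions~\ref{a:1} and~\ref{a:2} are in force unless we say otherwise.

\begin{lemma}[{Beck--Teboulle \cite[Lemma~2.3]{BT}}]\label{l:BT}
For every $n\in\NPP$ and $w\in\dom h$,
\begin{equation}\label{e:BT}
\gamma_n\big(h_n-h(w)\big)\leq\tfrac12\norm{y_n-w}^2-\tfrac12\norm{x_n-w}^2.
\end{equation}
\end{lemma}

Put $a_0\coloneqq\gamma_1\tau_1(\tau_1-1)$, $p_0\coloneqq0$, $K_0\coloneqq0$ and, for
$n\in\NPP$,
\begin{equation}
b_n\coloneqq a_n-\gamma_{n+1}\tau_{n+1}(\tau_{n+1}-1),\quad
s_n\coloneqq\sum_{k=1}^n\gamma_k\tau_k,\quad
R_n\coloneqq\sum_{k=1}^n\gamma_k^2\tau_k^2,\quad
K_n\coloneqq\frac{p_n^2+R_n}2.
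\end{equation}
Since \eqref{e:tau} gives $\tau_{n+1}^2-\tau_{n+1}\leq\tau_n^2$, we have $b_n\geq0$.
Moreover,
\begin{equation}\label{e:d}
d_1=\gamma_1\quad\text{and}\quad d_{n+1}=\alpha_nd_n+\gamma_{n+1},
\end{equation}
so that $(\xi_n)$ is strictly increasing.

\begin{lemma}\label{l:id}
For every $n\in\NPP$, the following hold:
\begin{enumerate}
\item\label{id1} $\tau_nd_n=p_n+d_n=p_{n-1}+\gamma_n\tau_n$ and $\xi_n+p_n=s_n$.
\item\label{id2} $a_n+\sum_{k=1}^{n-1}b_k=a_0+s_n$.
\item\label{id3} $K_n-K_{n-1}=d_n(a_n-p_n-d_n/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{id1}: The first identities restate \eqref{e:d}, and summing them gives the last one.

\ref{id2}: Sum the identities $b_k=a_k-a_{k+1}+\gamma_{k+1}\tau_{k+1}$ and use
$a_1=a_0+\gamma_1\tau_1$.

\ref{id3}: By \ref{id1},
$p_{n-1}^2=(\tau_nd_n-\gamma_n\tau_n)^2=(p_n+d_n)^2-2a_nd_n+\gamma_n^2\tau_n^2$.
\end{proof}

\begin{lemma}\label{l:sum}
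Let $\HH=\bigoplus_{j\in\NPP}\HH_j$ be a Hilbert direct sum, and let
$g_j\colon\HH_j\to\RR_+$ be continuous and convex with $g_j(0)=0$. Then
$g\colon(u_j)_j\mapsto\sum_jg_j(u_j)$ is proper, lower semicontinuous, and convex, and
$\Prox_{\gamma g}(u_j)_j=(\Prox_{\gamma g_j}u_j)_j$ for every $\gamma>0$.
\end{lemma}

\begin{proof}
The function $g$ is the supremum of its partial sums, and $g(0)=0$. Each
$\Prox_{\gamma g_j}$ is nonexpansive and fixes $0$, so
$(\Prox_{\gamma g_j}u_j)_j\in\HH$. This point minimizes every summand of the objective
that defines $\Prox_{\gamma g}(u_j)_j$.
\end{proof}

\section{One-step results}\label{s:one}

For $n\in\NPP$ and $w\in\dom h$, set
\begin{gather}
v_n\coloneqq(\tau_n-1)(x_n-x_{n-1}),\qquad
z_n\coloneqq x_n+v_n=\tau_nx_n-(\tau_n-1)x_{n-1},\label{e:z}\\
E_n(w)\coloneqq a_n\big(h_n-h(w)\big)+\sum_{k=1}^{n-1}b_k\big(h_k-h(w)\big)
+\tfrac12\norm{z_n-w}^2.
\end{gather}

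\begin{lemma}[one FISTA step]\label{l:E}
For every $n\in\NPP$, we have $E_{n+1}\leq E_n$ on $\dom h$.
\end{lemma}

\begin{proof}
Let $w'\coloneqq(1-1/\tau_{n+1})x_n+w/\tau_{n+1}$. Then
$\tau_{n+1}(y_{n+1}-w')=z_n-w$ and $\tau_{n+1}(x_{n+1}-w')=z_{n+1}-w$. Apply
\eqref{e:BT} to $n+1$ and $w'$, multiply by $\tau_{n+1}^2$, and bound $h(w')$ by
convexity. This gives
\[
a_{n+1}\big(h_{n+1}-h(w)\big)+\tfrac12\norm{z_{n+1}-w}^2
\leq(a_n-b_n)\big(h_n-h(w)\big)+\tfrac12\norm{z_n-w}^2,
\]
which is the assertion.
\end{proof}

The quadratic term of $E_n$ is centred at $z_n$, where nothing is known about $h$.
Averaging moves the centre to $x_n$.

\begin{lemma}[averaged energy]\label{l:F}
There are real numbers $(\psi_n)_{n\in\NPP}$ such that the functions
\begin{equation}\label{e:F}
F_n\colon\dom h\to\RR\colon w\mapsto
\psi_n+(a_0+\xi_n)\big(h_n-h(w)\big)+\tfrac12\norm{x_n-w}^2
\end{equation}
satisfy $E_n\leq F_n$ and $F_{n+1}\leq F_n$. Moreover, for $1\leq k\leq l$,
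\begin{equation}\label{e:trap}
\psi_l-\psi_k\leq\Big(a_0+\frac{\xi_k+\xi_l}{2}\Big)(h_k-h_l).
\end{equation}
If $\tau_1=1$ and $x_0\in\dom h$, then \eqref{e:trap} also holds for $k=0$, with
$\psi_0\coloneqq0$.
\end{lemma}

\begin{proof}
Put $\psi_1\coloneqq\frac12\tau_1(\tau_1-1)\norm{x_1-x_0}^2$. By \eqref{e:z} and
\eqref{e:BT},
\begin{align*}
\tfrac12\norm{z_1-w}^2
&=\psi_1+\tfrac12\norm{x_1-w}^2
+\tfrac12(\tau_1-1)\big(\norm{x_1-w}^2-\norm{x_0-w}^2\big)\\
&\leq\psi_1+\tfrac12\norm{x_1-w}^2-\gamma_1(\tau_1-1)\big(h_1-h(w)\big).
\end{align*}
Since $a_1-\gamma_1(\tau_1-1)=a_0+\xi_1$, we get $E_1\leq F_1$. For $n\geq2$, define
$F_n\coloneqq(1-1/\tau_n)F_{n-1}+E_n/\tau_n$. Inductively,
$E_n\leq E_{n-1}\leq F_{n-1}$, and hence $E_n\leq F_n\leq F_{n-1}$. By
Lemma~\ref{l:id}, the coefficient of $-h(w)$ in $F_n(w)$ is
$a_0+\xi_{n-1}+(s_n-\xi_{n-1})/\tau_n=a_0+\xi_n$. Since
$x_n=(1-1/\tau_n)x_{n-1}+z_n/\tau_n$, the quadratic terms add up to
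$\frac12\norm{x_n-w}^2$ plus a constant. Thus $F_n$ has the form \eqref{e:F}.

Now evaluate $F_l\leq F_k$ at $w\coloneqq(x_k+x_l)/2$. The quadratic terms cancel, and
we are left with
\[
\psi_l-\psi_k\leq(a_0+\xi_k)h_k-(a_0+\xi_l)h_l+(\xi_l-\xi_k)h(w).
\]
Because $\xi_l\geq\xi_k$ and $h(w)\leq(h_k+h_l)/2$, this yields \eqref{e:trap}.
Finally, suppose that $\tau_1=1$ and $x_0\in\dom h$. Then $a_0=\psi_1=0$, and
\eqref{e:BT} says that $F_1\leq F_0\coloneqq\frac12\norm{x_0-\cdot}^2$. So the same
argument applies to $k=0$.
\end{proof}

\section{The parameter sequences}\label{s:par}

Recall that the classical sequence satisfies
\begin{equation}\label{e:classical}
\tau_{n+1}^2-\tau_n^2=\tau_{n+1},\qquad (n+1)/2\leq\tau_n\leq n,\qquad
\tau_{n+1}-\tau_n\to1/2.
\end{equation}

\begin{lemma}\label{l:par}
The following hold:
\begin{enumerate}
\item\label{par1} $0\leq\alpha_n<1$ for every $n\in\NPP$, and $\alpha_n\to1$.
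\item\label{par2} $2\tau_nd_n\geq a_n-a_0$ for every $n\in\NPP$, and
$\xi_n\geq(\frac12-o(1))s_n\to+\infty$. If $\tau_1=1$, then
$p_n\leq s_n/2\leq\xi_n$ for every $n\in\NPP$.
\item\label{par3} If $\varrho<+\infty$ and $N\in\NPP$, then
$\displaystyle\varlimsup_n\frac1{a_n}\max_{N<j\leq n}\frac{K_j}{\xi_j-\xi_N}\leq\varrho$.
\item\label{par4} In case \textup{(C)},
$\varrho=\varlimsup p_n^2/(2a_n\xi_n)\leq1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{par1}: We have $\tau_n\leq\tau_{n+1}\leq\tau_n+1$ and
$\tau_n^2\geq a_n/\gamma_1\to+\infty$.

\ref{par2}: The first inequality holds for $n=1$ because $a_1-a_0=\gamma_1\tau_1$. If it
holds for $n$, then
\begin{align*}
2\tau_{n+1}d_{n+1}=(1-1/\tau_n)\,2\tau_nd_n+2\gamma_{n+1}\tau_{n+1}
&\geq\gamma_n(\tau_n^2-\tau_n)+2\gamma_{n+1}\tau_{n+1}-a_0\\
&\geq\gamma_{n+1}(\tau_n^2+\tau_{n+1})-a_0\geq a_{n+1}-a_0.
\end{align*}
Thus $2d_n\geq\gamma_n\tau_n(1-a_0/a_n)$ for every $n$. The other claims follow by
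summation, since $s_n\geq a_n-a_0\to+\infty$ and $p_n=s_n-\xi_n$.

\ref{par3}: Let $\Lambda_n\coloneqq\max_{k\leq n}p_k^2/(2\xi_k)=O(a_n)$. Since
$\xi_j/(\xi_j-\xi_N)\to1$ and $a_n\to+\infty$, it is enough to show that
$\max_{j\leq n}R_j/\xi_j=o(a_n)$. In case (C), for $j\leq n$, we have
$R_j/\xi_j\leq\gamma\tau_ns_j/\xi_j=O(\tau_n)$ by \ref{par2}. In case (D), \ref{par2}
and \eqref{e:classical} give $\gamma_i\tau_i\leq2d_i\leq4p_i/(i-1)$ for $i\geq2$. Hence,
for every $I\in\NPP$,
\[
\max_{j\leq n}\frac{R_j}{\xi_j}\leq\frac{R_I}{\xi_1}
+32\Lambda_n\sum_{i>I}\frac1{(i-1)^2}.
\]
Divide by $a_n$, let $n\to+\infty$, and then let $I\to+\infty$.

\ref{par4}: The equality holds because $(a_n)_{n\in\NPP}$ increases to $+\infty$. From
$p_n=(1-1/\tau_n)(p_{n-1}+a_n/\tau_n)$ we get $p_n\leq a_n$ by induction, while
\ref{par2} gives $p_n=s_n-\xi_n\leq(1+o(1))\xi_n$.
\end{proof}

\begin{example}\label{ex:linear}
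In case (C), suppose that $\tau_{n+1}-\tau_n\to\theta>0$. Then
\begin{equation}\label{e:theta}
\varrho=\lim\frac{p_n^2}{2a_n\xi_n}=\lim\frac{d_n^2}{2\gamma\xi_n}
=\frac{\theta}{1+2\theta}.
\end{equation}
In particular, $\varrho=1/4$ for the classical sequence, and $\varrho=1/(c+2)$ for the
sequence $\tau_n=(n+c-1)/c$ of \cite{CD}, where $c\geq2$.
\end{example}

\begin{proof}
Set $\lambda\coloneqq\theta/(1+2\theta)$ and
$\delta_n\coloneqq d_n-\gamma\lambda n$. Since $n(1-\alpha_n)\to(1+\theta)/\theta$,
\eqref{e:d} gives
\[
\delta_{n+1}=\alpha_n\delta_n+\gamma\big(1-\lambda-\lambda n(1-\alpha_n)\big)
=\alpha_n\delta_n+o(1).
\]
Hence $\delta_n=o(n)$. Therefore $d_n\sim\gamma\lambda n$ and
$\xi_n\sim\gamma\lambda n^2/2$, and \eqref{e:theta} follows.
\end{proof}

\begin{example}\label{ex:sparse}
In case (D), suppose that the step size changes exactly at the indices
$n_1<n_2<\cdots$, with $\gamma_{n_j+1}=\gamma_{n_j}/\eta_j$, and that
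$a_{n_{j+1}}/a_{n_j}\to+\infty$. Then
\begin{equation}
\varrho=\tfrac14\varlimsup\eta_j.
\end{equation}
Given any $(\eta_j)$ with $\inf\eta_j>1$, all these hypotheses (including
$a_n\to+\infty$) hold once $(n_j)$ grows fast enough. In this way $(\gamma_n)$ can be
made to decay as slowly as we wish.
\end{example}

\begin{proof}
Here $b_{n_j}=(1-1/\eta_j)a_{n_j}$, and all other $b_n$ vanish. By
Lemma~\ref{l:id}\ref{id2}, $s_{n_j}\sim a_{n_j}$. Likewise, for $n_j<n\leq n_{j+1}$, we
have $s_n-a_n=(1-1/\eta_j+o(1))a_{n_j}$ and $a_n\geq a_{n_j}/\eta_j$, so
$s_n/a_n\leq(1+o(1))\eta_j$. Lemma~\ref{l:par}\ref{par2} gives
$p_k^2/(2\xi_k)\leq s_n/4$ for $k\leq n$, whence
$\varrho\leq\frac14\varlimsup\eta_j$. It also gives
$(1-1/\tau_k)a_k/2\leq p_k\leq s_k/2$. Along $k=n_j$ we therefore have
$p_k\sim\xi_k\sim a_k/2$ and $a_{k+1}\sim a_k/\eta_j$, which proves the reverse
inequality.
\end{proof}

\section{FISTA: upper bounds}\label{s:upper}

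The next estimate compares an arbitrary orbit with that of the linear problem.

\begin{proposition}\label{p:rebound}
Let $1\leq N\leq q\leq n$ be such that $h_q=m_n$, and set
$C_N\coloneqq\psi_N-\sum_{k=1}^{N-1}b_k(h_k-h_N)$. Then
\begin{equation}\label{e:rebound}
a_n(h_n-m_n)\leq C_N+(h_N-m_n)\max_{N<j\leq q}\frac{K_j-K_N}{\xi_j-\xi_N}.
\end{equation}
If $\tau_1=1$ and $x_0\in\dom h$, this also holds for $N=0$, with $C_0=0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:F}, $E_n(x_q)\leq F_n(x_q)\leq F_q(x_q)=\psi_q$. Dropping nonnegative
terms, we obtain
\begin{equation}\label{e:r1}
a_n(h_n-m_n)\leq\psi_q-\sum_{k=1}^{q-1}b_k(h_k-h_q).
\end{equation}
This settles the case $q=N$, so assume that $q>N$. Let $\chi$ be the largest convex
function on $[\xi_N,\xi_q]$ such that $\chi(\xi_k)\leq h_k-h_q$ for $N\leq k\leq q$. It
is piecewise affine, its breakpoints are among the $\xi_k$, and
$\chi(\xi_k)=h_k-h_q$ at the breakpoints and at the two endpoints. Moreover,
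$\chi\geq0=\chi(\xi_q)$; when $N=0$, we use here that $h_0\geq h_1$, by \eqref{e:BT}.
Consequently, there are $c_j\geq0$ such that
\begin{equation}\label{e:r2}
\chi(t)=\sum_{j=N+1}^qc_j(\xi_j-t)_+\quad\text{and}\quad
\sum_{j=N+1}^qc_j(\xi_j-\xi_N)=h_N-m_n.
\end{equation}
Adding the inequalities \eqref{e:trap} over the affine pieces of $\chi$ gives
\begin{equation}\label{e:r3}
\psi_q-\psi_N\leq-\int_{\xi_N}^{\xi_q}(a_0+t)\chi'(t)\,dt
=\sum_{j=N+1}^qc_j\sum_{i=N+1}^jd_i\Big(a_0+\xi_i-\frac{d_i}2\Big).
\end{equation}
On the other hand, $h_k-h_q\geq\chi(\xi_k)$ for $N\leq k<q$, while
$h_k-h_q=h_k-h_N+\chi(\xi_N)$ for $k<N$. Hence
\begin{equation}\label{e:r4}
\sum_{k=1}^{q-1}b_k(h_k-h_q)\geq\sum_{k=1}^{N-1}b_k(h_k-h_N)
+\sum_{j=N+1}^qc_j\sum_{i=N+1}^jd_i\sum_{k=1}^{i-1}b_k.
\end{equation}
By Lemma~\ref{l:id}, $\sum_{k=1}^{i-1}b_k=a_0+\xi_i+p_i-a_i$. Inserting \eqref{e:r3} and
\eqref{e:r4} into \eqref{e:r1} and using Lemma~\ref{l:id}\ref{id3}, we arrive at
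\[
a_n(h_n-m_n)\leq C_N+\sum_{j=N+1}^qc_j\sum_{i=N+1}^jd_i\Big(a_i-p_i-\frac{d_i}2\Big)
=C_N+\sum_{j=N+1}^qc_j(K_j-K_N).
\]
Now \eqref{e:rebound} follows from \eqref{e:r2}.
\end{proof}

Here is our first main result. Its first item is standard.

\begin{theorem}\label{t:upper}
Under Assumptions~\ref{a:1} and~\ref{a:2}, the following hold:
\begin{enumerate}
\item\label{u1} $m_n\to\inf h$. If $\Argmin h\neq\varnothing$, then
$h_n-\min h=O(1/a_n)$.
\item\label{u2} If $\inf h>-\infty$ and $\varrho<+\infty$, then $h_n\to\inf h$.
\item\label{u3} If $\inf h=-\infty$, then $\varlimsup(h_n-m_n)/|m_n|\leq\varrho$. If in
addition $\varrho<1$, then $h_n\to-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{u1}: For $w\in\dom h$, Lemmas~\ref{l:id}\ref{id2} and~\ref{l:E} give
$(a_0+s_n)(m_n-h(w))\leq E_1(w)$, and $s_n\to+\infty$. If $w\in\Argmin h$, then
$a_n(h_n-\min h)\leq E_n(w)\leq E_1(w)$.

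\ref{u2}\&\ref{u3}: We may assume that $\varrho<+\infty$ and, by \ref{u1}, that
$\Argmin h=\varnothing$. Fix $N\in\NPP$. Since $m_N>\inf h$, the minimum $m_n$ is
attained at an index $q>N$ for all large $n$. As $K_N\geq0$,
Proposition~\ref{p:rebound} and Lemma~\ref{l:par}\ref{par3} yield
\begin{equation}\label{e:asym}
h_n-m_n\leq o(1)+\big(\varrho+o(1)\big)(h_N-m_n)\quad\text{as }n\to+\infty.
\end{equation}
If $\inf h>-\infty$, we obtain $\varlimsup h_n-\inf h\leq\varrho(h_N-\inf h)$, and the
infimum of the right-hand side over $N$ is $0$ by \ref{u1}. If $\inf h=-\infty$, divide
\eqref{e:asym} by $|m_n|$, which tends to $+\infty$.
\end{proof}

\begin{corollary}\label{c:P1}
In place of Assumption~\ref{a:2}, suppose only that the step size is constant and that
\eqref{e:tau} holds. Then $h_n\to\inf h$.
\end{corollary}

\begin{proof}
For bounded $(\tau_n)$, this statement is contained in \cite[Theorem~5.10(i)]{BBW}.
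Otherwise we are in case (C), and we combine Lemma~\ref{l:par}\ref{par4} with
Theorem~\ref{t:upper}.
\end{proof}

\begin{theorem}\label{t:quarter}
Suppose that the step size is constant, that $(\tau_n)$ is classical, and that
$x_0\in\dom h$. Then \eqref{e:quarter} holds; equivalently,
\[
h(x_n)\leq\tfrac14h(x_0)+\tfrac34h(x_k)\quad\text{whenever }1\leq k\leq n.
\]
\end{theorem}

\begin{proof}
Here $a_0=0$ and $b_k\equiv0$. By Lemma~\ref{l:id}, $a_i=s_i=\xi_i+p_i$, and therefore
$K_j=\xi_j^2/2$. Choose $q\in\{1,\ldots,n\}$ with $h_q=m_n$. If $q=n$, then
\eqref{e:quarter} follows from $m_n\leq h_1\leq h_0$. If $q<n$, then
Proposition~\ref{p:rebound} with $N=0$ gives
$a_n(h_n-m_n)\leq(h_0-m_n)\xi_{n-1}/2$. Finally,
$\xi_{n-1}=a_n-\tau_nd_n\leq a_n/2$ by Lemma~\ref{l:par}\ref{par2}.
\end{proof}

\section{FISTA: lower bounds}\label{s:lower}

The quotient $p_k^2/(2a_n\xi_k)$ in \eqref{e:rho} suggests a construction. The orbit
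runs down a linear slope until time $k$, when its depth is $\xi_k$ and
$\norm{v_k}=p_k$. It keeps this value of $\norm{v_i}$ until time $n$, and then climbs a
ramp to a height of about $p_k^2/(2a_n)$. The middle stage is the delicate one, because
$\norm{v_i}$ decays on level ground.

Let $(e_i)_{i\in\NN}$ be the canonical basis of $\ell^2$. A \emph{hinge} is a function
$x\mapsto M\scal{\nu}{x-c}_+$, where $M>0$, $c\in\ell^2$, and $\nu$ is finitely
supported. For $k\geq2$, a \emph{$k$-block} is a function
\begin{equation}\label{e:block}
\varphi=\max\{-\scal{e_0}{\cdot},\,-\xi_k\}
+\text{a finite sum of hinges that vanish at }\xi_0e_0,\ldots,\xi_ke_0.
\end{equation}
Its \emph{orbit} is the output of Algorithm~\ref{alg} for $f=0$, $g=\varphi$, and
$x_0=0$. The orbit is characterized by the inclusions
\begin{equation}\label{e:incl}
(y_i-x_i)/\gamma_i\in\partial\varphi(x_i).
\end{equation}
A hinge has the subgradient $M\nu$ where $\scal{\nu}{x-c}\geq0$, and the subgradient $0$
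where $\scal{\nu}{x-c}\leq0$. In particular, adding a hinge that vanishes at
$x_0,\ldots,x_n$ does not change these iterates. Every $k$-block therefore satisfies
\begin{equation}\label{e:start}
x_i=\xi_ie_0\ \text{ and }\ \varphi(x_i)=-\xi_i\quad(0\leq i\leq k),\qquad
\min\varphi=-\xi_k.
\end{equation}
A block depends on finitely many coordinates, and all other coordinates of its orbit are
zero. Its \emph{ratio} is $\sup_{n>k}(\varphi(x_n)+\xi_k)/\xi_k$.

We say that a $k$-block is \emph{free at time $n\geq k$, with speed $\norm{v_n}$}, if
$v_n\neq0$ and
\begin{equation}\label{e:free}
\varphi=-\xi_k\text{ on }x_n+\RR_+v_n,\qquad
\scal{v_n}{x_i-x_n}\leq0\quad(0\leq i\leq n).
\end{equation}
The $k$-block without hinges is free at time $k$, with speed $p_k$.

\begin{lemma}\label{l:brake}
Let $\varphi$ be a $k$-block that is free at time $n$. Then the following hold:
\begin{enumerate}
\item\label{coast} $\varphi$ is free at time $n+1$, and $v_{n+1}=(1-1/\tau_{n+1})v_n$.
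\item\label{brake} Let $L\geq2$ be an integer. Suppose that $\gamma_{i+1}=\gamma$ and
$1-L^{-2}\leq\alpha_i\leq1$ for $n\leq i<n+L$, and set
$\delta\coloneqq\norm{x_n-x_{n-1}}\geq\norm{v_n}/\tau_n$. Then adding one hinge, of slope
at most $\delta/(\gamma L)$ in the direction $v_n$, yields a $k$-block
$\widetilde\varphi$ whose orbit satisfies
\begin{equation}\label{e:brake}
\widetilde\varphi(x_{n+L})+\xi_k\geq\Big(1-\frac1L\Big)^2\frac{\delta^2}{2\gamma}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{coast}: The point $y_{n+1}=x_n+v_n/\tau_{n+1}$ minimizes $\varphi$, so
$x_{n+1}=y_{n+1}$. Both claims follow.

\ref{brake}: Let $e\coloneqq v_n/\norm{v_n}$, define $M$ by
$\gamma M=\delta(L^{-1}-L^{-2})$, and add the hinge $M\scal{e}{\cdot-x_n}_+$. It
vanishes at $x_0,\ldots,x_n$ by \eqref{e:free}. Put $\delta_0\coloneqq\delta$ and
$\delta_j\coloneqq\alpha_{n+j-1}\delta_{j-1}-\gamma M$. By induction,
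$\delta(1-j/L)\leq\delta_j\leq\delta$ for $0\leq j\leq L$. The points
$x_n+(\delta_1+\cdots+\delta_j)e$ thus lie on the ray in \eqref{e:free} and satisfy
\eqref{e:incl} for $\widetilde\varphi$, with the subgradient $Me$. So they are the
iterates $x_{n+j}$, and
$\widetilde\varphi(x_{n+L})+\xi_k=M\sum_{j=1}^L\delta_j\geq M\delta(L-1)/2$.
\end{proof}

For the classical sequence, a reflection off a hinge can be computed exactly, and its
duration can be prescribed.

\begin{lemma}[one bounce]\label{l:bounce}
In case \textup{(D)}, let $2\leq l\leq l'-2$ and suppose that $\gamma_i=\gamma$ for
$l<i\leq l'$. Set
\begin{equation}
T\coloneqq\sum_{i=l+1}^{l'}\tau_i,\quad Q\coloneqq\sum_{i=l+1}^{l'}\tau_i^2,\quad
\kappa\coloneqq\frac{T^2-Q}{T^2+Q}\in\left]0,1\right[,\quad
\sigma\coloneqq\frac{\tau_l^2}{\tau_{l'}^2}\in\left]0,1\right[.
\end{equation}
Let $x_{l-1}$ and $x_l$ be given, and write $v_l=\lambda\nu+w$, where $\norm\nu=1$,
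$\lambda>0$, and $w\perp\nu$. Define $M$ by $\gamma M=2\lambda T/(T^2+Q)$, and continue
the sequence by $x_i\coloneqq y_i-\gamma M\nu$ for $l<i\leq l'$. Then the following
hold:
\begin{enumerate}
\item\label{b1} For $l\leq i\leq l'$, we have
$x_i-x_l=\mu_i\nu+(1-\tau_l^2/\tau_i^2)w$ with $\mu_i\geq0$, and $\mu_{l'}=0$.
\item\label{b2} $v_{l'}=-\kappa\lambda\nu+\sigma w$.
\item\label{b3} For $l<i\leq l'$, the step $x_i-x_{i-1}$ lies in
$\RR_+v_l+\RR_+v_{l'}$.
\item\label{b4} If $e,e'$ are orthonormal, $v_l=Ve$ with $V>0$, and
$\nu=(\sqrt\sigma\,e-\sqrt\kappa\,e')/\sqrt{\sigma+\kappa}$, then
$v_{l'}=\sqrt{\sigma\kappa}\,Ve'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l<i\leq l'$, \eqref{e:z} and \eqref{e:classical} give
\begin{equation}\label{e:dyn}
z_i-z_{i-1}=-\gamma M\tau_i\nu,\quad
\tau_i^2x_i-\tau_{i-1}^2x_{i-1}=\tau_iz_i,\quad
\tau_i^2v_i-\tau_{i-1}^2v_{i-1}=-\gamma M\tau_i\tau_{i-1}^2\nu.
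\end{equation}

\ref{b1}: Let $t_i\coloneqq\tau_i^2-\tau_l^2=\sum_{j=l+1}^i\tau_j$. Then
$z_i-x_l=v_l-\gamma Mt_i\nu$ and
\[
\tau_i^2(x_i-x_l)=\sum_{j=l+1}^i\tau_j(z_j-x_l)
=t_iw+\Big(\sum_{j=l+1}^i\tau_j(\lambda-\gamma Mt_j)\Big)\nu.
\]
Since $\sum_{j=l+1}^{l'}\tau_jt_j=(T^2+Q)/2$, the last sum vanishes for $i=l'$. The
factors $\lambda-\gamma Mt_j$ decrease with $j$, so the partial sums are nonnegative.

\ref{b2}: We have $v_{l'}=z_{l'}-x_{l'}=(\lambda-\gamma MT)\nu+\sigma w$.

\ref{b3}: By the last identity in \eqref{e:dyn}, $\tau_i^2v_i$ lies on the segment from
$\tau_l^2v_l$ to $\tau_{l'}^2v_{l'}$.

\ref{b4}: Here $\lambda\nu=V(\sigma e-\sqrt{\sigma\kappa}\,e')/(\sigma+\kappa)$ and
$w=V(\kappa e+\sqrt{\sigma\kappa}\,e')/(\sigma+\kappa)$. Apply \ref{b2}.
\end{proof}

We call the bounce in \ref{b4} a \emph{turn from $e$ to $e'$}. A short turn, a long and
almost head-on bounce, and another short turn preserve nearly all of the speed.

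\begin{lemma}[preserving the speed]\label{l:store}
There are absolute constants $C$ and $\bar n$ with the following property. In case
\textup{(D)}, let $\bar n\leq n<n'\leq2n$, and suppose that $\gamma_i$ is constant for
$n<i\leq n'$. If a $k$-block is free at time $n$ with speed $V$, then adding at most
three hinges yields a $k$-block that is free at time $n'$ with speed at least
$(1-Cn^{-1/8})V$.
\end{lemma}

\begin{proof}
We have $n/2\leq\tau_i\leq2n$ for $n\leq i\leq2n$. Hence, for $n\leq l<l'\leq2n$, the
quantities in Lemma~\ref{l:bounce} satisfy
\begin{equation}\label{e:est}
\sigma\geq\frac1{16},\qquad\frac{l'-l}{8n}\leq1-\sigma\leq\frac{8(l'-l)}n,\qquad
1-\kappa\leq\frac{2\tau_{l'}}T\leq\frac8{l'-l}.
\end{equation}
If $n'-n\leq n^{7/8}$, we add nothing. By Lemma~\ref{l:brake}\ref{coast}, the speed is
then multiplied by $\tau_n^2/\tau_{n'}^2\geq1-8n^{-1/8}$.

So assume that $n'-n>n^{7/8}$. Set $l_0\coloneqq n$,
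$l_1\coloneqq n+\lceil\sqrt n\rceil$, $l_2\coloneqq n'-\lceil\sqrt n\rceil$, and
$l_3\coloneqq n'$. Let $\kappa_j,\sigma_j$ be the constants of the interval
$[l_{j-1},l_j]$, and define $\vartheta\in\left]0,\pi/2\right[$ by
$\sin^2\vartheta=n^{-1/8}$. By \eqref{e:est}, the numbers $1-\sigma_1$, $1-\sigma_3$,
and $1-\kappa_j$ are $O(n^{-1/2})$, whereas $(1-\sigma_2)\sin^2\vartheta$ is at least an
absolute positive multiple of $n^{-1/4}$. Thus, if $\bar n$ is large enough,
\begin{equation}\label{e:clear}
\max\{1-\sigma_1,\,1-\sigma_3\}
\leq\sqrt{\sigma_1\kappa_1}\,\sigma_2(1-\sigma_2)\sin^2\vartheta.
\end{equation}

Let $\varphi$ be the given block, let $u_0\coloneqq v_n/V$, and let $u_1,u_2,u_3$ be
distinct basis vectors of $\ell^2$ on whose coordinates $\varphi$ does not depend. We
continue $x_0,\ldots,x_n$ by three bounces, with normals $\nu_j$ and slopes $M_j$, and we
write $V_j\coloneqq\norm{v_{l_j}}$.
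\begin{itemize}
\item On $[l_0,l_1]$, turn from $u_0$ to $u_1$. Then $v_{l_1}=V_1u_1$ with
$V_1=\sqrt{\sigma_1\kappa_1}\,V$.
\item On $[l_1,l_2]$, use $\nu_2\coloneqq\cos\vartheta\,u_1-\sin\vartheta\,u_2$. The
tangential part of $v_{l_1}$ is
$w\coloneqq V_1\sin\vartheta\,(\sin\vartheta\,u_1+\cos\vartheta\,u_2)$, and
\begin{equation}\label{e:second}
x_{l_2}-x_{l_1}=(1-\sigma_2)w,\quad
v_{l_2}=-\kappa_2V_1\cos\vartheta\,\nu_2+\sigma_2w,\quad
\kappa_2V_1\cos\vartheta\leq V_2\leq V_1.
\end{equation}
\item On $[l_2,l_3]$, turn from $\hat u\coloneqq v_{l_2}/V_2$ to $u_3$. Then
$v_{l_3}=V_3u_3$ with $V_3=\sqrt{\sigma_3\kappa_3}\,V_2$.
\end{itemize}
These formulas show that $V_3\geq(1-Cn^{-1/8})V$ for an absolute constant $C$.

Let $P$ consist of the points $x_{l_2},\ldots,x_{l_3}$ and the ray
$x_{l_3}+\RR_+u_3$. Items \ref{b1} and \ref{b3} of Lemma~\ref{l:bounce}, applied to the
two turns, give
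\begin{gather}
0\leq\scal{u_1}{x_{l_1}-x_i}\leq(1-\sigma_1)V\ \text{ and }\ x_i\perp u_2
\qquad(i\leq l_1),\label{e:past}\\
P\subseteq x_{l_2}+[0,(1-\sigma_3)V_2]\,\hat u+\RR_+u_3.\label{e:future}
\end{gather}
Set $A_j\coloneqq\scal{\nu_j}{\cdot-x_{l_{j-1}}}$. By Lemma~\ref{l:bounce}\ref{b1},
$A_j(x_i)\geq0$ for $l_{j-1}\leq i\leq l_j$, and $A_j(x_{l_j})=0$. We claim that
\begin{equation}\label{e:claim}
A_j\leq0\ \text{ at $x_i$ for $i\leq l_{j-1}$ and for $l_j\leq i\leq l_3$, and on }
x_{l_3}+\RR_+u_3.
\end{equation}

(a) $j=1$. The vector $\nu_1$ is a positive combination of $u_0$ and $-u_1$. For
$i\leq l_0$, the claim follows from \eqref{e:free}. After time $l_1$ the
$u_0$-coordinate is constant, so we must check that $\scal{u_1}{\cdot-x_{l_1}}\geq0$.
During the second bounce this follows from Lemma~\ref{l:bounce}\ref{b1}. On $P$, by
\eqref{e:second}, \eqref{e:future}, and \eqref{e:clear},
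\[
\scal{u_1}{\cdot-x_{l_1}}\geq(1-\sigma_2)V_1\sin^2\vartheta-(1-\sigma_3)V_2\geq0.
\]

(b) $j=2$. For $i\leq l_1$, use \eqref{e:past}. On $P$, use \eqref{e:future} together
with $\scal{\nu_2}{\hat u}<0$ and $\nu_2\perp u_3$.

(c) $j=3$. The vector $\nu_3$ is a positive combination of $\hat u$ and $-u_3$, which
settles the claim on the ray. For $i\leq l_2$ we have $x_i\perp u_3$, so we must check
that $\scal{v_{l_2}}{x_i-x_{l_2}}\leq0$. If $l_1\leq i\leq l_2$, then
$x_i-x_{l_2}\in\RR_+\nu_2-\RR_+w$ by Lemma~\ref{l:bounce}\ref{b1}, and \eqref{e:second}
applies. If $i\leq l_1$, then $v_{l_2}\in\operatorname{span}\{u_1,u_2\}$,
\eqref{e:past}, \eqref{e:second}, and \eqref{e:clear} give
\[
\scal{v_{l_2}}{x_i-x_{l_1}}+\scal{v_{l_2}}{x_{l_1}-x_{l_2}}
\leq V_1(1-\sigma_1)V-\sigma_2(1-\sigma_2)V_1^2\sin^2\vartheta\leq0.
\]

This proves \eqref{e:claim}. The new points and the final ray lie in
$x_n+\RR_+u_0+\operatorname{span}\{u_1,u_2,u_3\}$, where $\varphi$ takes its minimum
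value $-\xi_k$. Hence the sequence we have built satisfies \eqref{e:incl} for the
$k$-block $\varphi+\sum_{j=1}^3M_j(A_j)_+$, and this block equals $-\xi_k$ on the final
ray. Since $i\mapsto\scal{u_3}{x_i}$ is increasing on $\{0,\ldots,n'\}$, the block is
free at time $n'$.
\end{proof}

\begin{proposition}\label{p:blocks}
Let $0<r<\varrho$. Then, for arbitrarily large $k$, there is a $k$-block whose ratio
exceeds $r$.
\end{proposition}

\begin{proof}
Fix an integer $L\geq2$ with $(1-1/L)^2\varrho>r$. In case (C), apply
Lemma~\ref{l:brake}\ref{brake} at time $k$ to the $k$-block without hinges; this is
possible for large $k$ by Lemma~\ref{l:par}\ref{par1}. The resulting ratio is at least
$(1-1/L)^2p_k^2/(2a_k\xi_k)$, and we conclude by Lemma~\ref{l:par}\ref{par4}.

Consider case (D). Let $J$ consist of the powers of $2$ and of the indices $i$ with
$\gamma_{i+1}<\gamma_i$. For large $n$ we have $\gamma_n\geq a_n/n^2\geq1/n^2$, and each
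cut divides the step size by at least $\eta$. Hence
\begin{equation}\label{e:J}
\#\big(J\cap[1,n]\big)=O(\log n),\quad\text{and therefore}\quad
\sum_{i\in J}i^{-1/8}<+\infty.
\end{equation}
By \eqref{e:rho}, there is a sequence of pairs $k\leq n$ along which $n\to+\infty$ and
$p_k^2/(2a_n\xi_k)\to\varrho$. Since $\varrho>0$ and $a_n\to+\infty$, we also have
$k\to+\infty$. All limits below are taken along this sequence.

Let $n^*\geq n$ be the first index such that $\gamma_i$ is constant for
$n^*<i\leq n^*+L$. By \eqref{e:J}, $n^*-n=O(\log n)$, and so
$\gamma_{n^*+1}\tau_{n^*}^2\leq(1+o(1))a_n$. Split $[k,n^*]$ at the points of $J$. For
large $k$, Lemma~\ref{l:store} applies to each piece in turn. Starting from the
$k$-block without hinges, we obtain a $k$-block that is free at time $n^*$ with speed at
least
\[
\Big(1-Ck^{-1/8}-C\sum_{i\in J,\ i>k}i^{-1/8}\Big)p_k=(1-o(1))p_k.
\]
Lemma~\ref{l:brake}\ref{brake}, applied at time $n^*$, now gives a $k$-block whose ratio
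is at least $(1-o(1))(1-1/L)^2p_k^2/(2a_n\xi_k)$. This eventually exceeds $r$.
\end{proof}

It remains to combine infinitely many blocks into one problem.

\begin{lemma}\label{l:glue}
Let $(\Delta_j)_{j\in\NPP}$ and $(r_j)_{j\in\NPP}$ be sequences in
$\left]0,+\infty\right[$, and set $\Sigma_j\coloneqq\Delta_1+\cdots+\Delta_j$. Suppose
that, for every $j$, there are $k$-blocks with ratio greater than $r_j$ for arbitrarily
large $k$. Then there are a problem in $\ell^2$, with $f$ linear and $x_0=0$, and indices
$n_1<n_2<\cdots$ such that $\inf h=-\sum_j\Delta_j$ and
\begin{equation}\label{e:glue}
(\forall j\in\NPP)\quad-\Sigma_j-1\leq m_{n_j}\leq-\Delta_j\quad\text{and}\quad
h_{n_j}\geq r_j\Delta_j-\Sigma_j-1.
\end{equation}
\end{lemma}

\begin{proof}
Put $n_0\coloneqq0$. We choose recursively a $k_j$-block $\varphi_j$, with orbit
$(x_n^j)_n$, and indices $n_j>k_j>n_{j-1}$ such that
$\varphi_j(x^j_{n_j})\geq(r_j-1)\xi_{k_j}$. In doing so, we take $k_j$ so large that
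\begin{equation}\label{e:choice}
\varepsilon_j^2\coloneqq\frac{\Delta_j}{\xi_{k_j}}\leq\frac{2^{-j}}{1+\xi_{n_{j-1}}}
\qquad\text{and}\qquad\varphi_i(x^i_{k_j})\leq0\quad(i<j),
\end{equation}
where $\varepsilon_j>0$. This is possible because $\xi_n\to+\infty$ and because
$\varphi_i(x_n^i)\to\min\varphi_i<0$ by Theorem~\ref{t:upper}\ref{u1}. On
$\HH\coloneqq\bigoplus_j\ell^2$, which is isometric to $\ell^2$, define for
$u=(u_j)_j$
\[
f(u)\coloneqq-\sum_j\varepsilon_j\scal{e_0}{u_j},\qquad
g(u)\coloneqq\sum_j\Big(\varepsilon_j^2\varphi_j(u_j/\varepsilon_j)
+\varepsilon_j\scal{e_0}{u_j}\Big).
\]
Then $f$ is linear and continuous and, by \eqref{e:block}, Lemma~\ref{l:sum} applies to
$g$. We have $h(u)=\sum_j\varepsilon_j^2\varphi_j(u_j/\varepsilon_j)$. The $j$th term
vanishes at $0$ and has minimum $-\Delta_j$, so $\inf h=-\sum_j\Delta_j$. By
Lemma~\ref{l:sum} and \eqref{e:incl}, the FISTA iterates issued from $0$ are
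$x_n=(\varepsilon_jx_n^j)_j$. Thus $h_n=\sum_i\varepsilon_i^2\varphi_i(x_n^i)$.

Let $n\leq n_j$. For $i>j$, the $i$th term of this sum equals
$-\varepsilon_i^2\xi_n\in[-2^{-i},0]$, by \eqref{e:start} and \eqref{e:choice}. For
$i\leq j$ it is at least $-\Delta_i$, and for $i=j$ and $n=n_j$ it is at least
$(r_j-1)\Delta_j$. This proves the two lower bounds in \eqref{e:glue}. Finally,
$m_{n_j}\leq h_{k_j}\leq-\Delta_j$ by \eqref{e:start} and \eqref{e:choice}.
\end{proof}

We can now show that Theorem~\ref{t:upper} is sharp for each individual choice of the
parameters.

\begin{theorem}\label{t:lower}
Let $(\gamma_n)$ and $(\tau_n)$ satisfy Assumption~\ref{a:2}. Then the following hold:
\begin{enumerate}
\item\label{lo1} There is a problem in $\ell^2$, with $f$ linear, such that
$\inf h=-\infty$ and
\[
\varlimsup\frac{h_n-m_n}{|m_n|}=\varrho.
\]
If $\varrho>1$, then $\varlimsup h_n=+\infty$ for this problem.
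\item\label{lo2} If $\varrho=+\infty$, then there is a problem in $\ell^2$, with $f$
linear, such that $\inf h=-1$ and $\varlimsup h_n=+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{lo1}: If $\varrho=0$, take $f=-\scal{e_0}{\cdot}$ and $g=0$. Otherwise, choose
$r_j\in\left]0,\varrho\right[$ with $r_j\to\varrho$, and let $\Delta_j\coloneqq j!$. By
Proposition~\ref{p:blocks}, Lemma~\ref{l:glue} applies. Since
$\Sigma_j+1\sim\Delta_j$, \eqref{e:glue} gives $m_{n_j}\sim-\Delta_j$ and
$h_{n_j}\geq(r_j-1-o(1))\Delta_j$. Thus the upper limit is at least $\varrho$, and it
equals $\varrho$ by Theorem~\ref{t:upper}\ref{u3}. If $\varrho>1$, then
$h_{n_j}\to+\infty$.

\ref{lo2}: Take $\Delta_j\coloneqq2^{-j}$ and $r_j\coloneqq4^j$ instead. Then
$\inf h=-1$ and $h_{n_j}\geq2^j-2$.
\end{proof}

\begin{corollary}\label{c:class}
Let $(\gamma_n)$ and $(\tau_n)$ satisfy Assumption~\ref{a:2}. Then $h(x_n)\to\inf h$
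\begin{enumerate}
\item for every problem that has a minimizer;
\item for every problem with $\inf h>-\infty$ if and only if $\varrho<+\infty$;
\item for every problem if $\varrho<1$, and only if $\varrho\leq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{t:upper} and~\ref{t:lower}.
\end{proof}

\begin{remark}
Let $\omega_n\to+\infty$ arbitrarily slowly. Example~\ref{ex:sparse} with
$\eta_j\to+\infty$ provides a schedule with $\varrho=+\infty$ and
$\gamma_n\geq1/\omega_n$ for large $n$. FISTA then has the rate $O(\omega_n/n^2)$ on
every problem with a minimizer, while its values are unbounded above on some problem with
a finite infimum. No such distinction exists for the unaccelerated method
($\tau_n\equiv1$). There, \eqref{e:BT} shows that $(h_n)$ decreases and that
$(h_n-h(w))\sum_{k\leq n}\gamma_k\leq\frac12\norm{x_0-w}^2$ for all $w\in\dom h$, so
$\sum\gamma_n=+\infty$ suffices for every problem.
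\end{remark}

We end with two examples in which the step size is constant.

\begin{example}\label{ex:quarter}
The constant $1/4$ in \eqref{e:quarter} cannot be lowered, even if $\HH=\RR$, $g=0$, and
$f$ has a minimizer.
\end{example}

\begin{proof}
Fix $L\geq3$. For large $k$, apply Lemma~\ref{l:brake}\ref{brake} at time $k$ to the
$k$-block without hinges. We obtain a function $\varphi$ of one variable that has a
subgradient $M\in\left]0,d_k/(\gamma L)\right]$ at $x_{k+L}$. Let
$f\colon x\mapsto\min_u\big(\varphi(u)+|x-u|^2/(2\gamma)\big)$ be its Moreau envelope.
Then $f$ is convex, $\nabla f$ is $(1/\gamma)$-Lipschitz continuous, and
$\operatorname{Id}-\gamma\nabla f=\Prox_{\gamma\varphi}$ \cite[Proposition~12.30]{BC}.
So the problem $(\RR,f,0,0)$ has the same iterates as the block. Moreover, $f(0)\leq0$,
$f(x_k)=\min f=-\xi_k$, and, by the subgradient inequality and \eqref{e:brake},
\[
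f(x_{k+L})+\xi_k\geq\varphi(x_{k+L})+\xi_k-\frac{\gamma M^2}2
\geq\Big(1-\frac2L\Big)\frac{d_k^2}{2\gamma}.
\]
By \eqref{e:theta}, $d_k^2/(2\gamma\xi_k)\to1/4$. Let $k\to+\infty$ and then
$L\to+\infty$.
\end{proof}

For solvable problems, monotonicity of $(\tau_n)$ is not needed; see, e.g., \cite{JR}. It
cannot be dropped from Corollary~\ref{c:P1}. The next example lies outside
Assumption~\ref{a:2}.

\begin{example}\label{ex:nonmon}
Let $\gamma_n\equiv\gamma$. There is a sequence $(\tau_n)$ in $\left[1,+\infty\right[$
with $\tau_1=1$, $\tau_{n+1}^2-\tau_{n+1}\leq\tau_n^2$, and $\sup n/\tau_n<+\infty$ that
has the following properties: $h_n-\min h=O(1/n^2)$ for every problem with a minimizer,
but $\inf h=-\infty$ and $\varlimsup h_n=+\infty$ for some problem in $\ell^2$.
\end{example}

\begin{proof}
Follow the classical recursion, except at indices $q_1<q_2<\cdots$, where
$\tau_{q_j+1}\coloneqq\tau_{q_j}/3$. The computation in Example~\ref{ex:linear} applies
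to any sequence that eventually follows the classical recursion. We may therefore choose
the $q_j$ successively so that $q_1\geq9$, $q_{j+1}\geq2q_j$, and
\[
\tau_k\geq k/3\quad\text{and}\quad p_k^2/(2a_k\xi_k)\geq1/5\qquad\text{for }k=q_j.
\]
Each classical step increases $\tau_n$ by at least $1/2$, so $\tau_n\geq(n-1)/9$ for
every $n$. The proof of Lemma~\ref{l:E} remains valid and $b_n\geq0$. Hence the rate for
solvable problems follows as in Theorem~\ref{t:upper}\ref{u1}.

The proof of Lemma~\ref{l:brake} does not use Assumption~\ref{a:2}. Fix $L$ with
$\frac95(1-1/L)^2>\frac32$. For $k=q_j$ with $j$ large, take the $k$-block without
hinges, apply Lemma~\ref{l:brake}\ref{coast} at time $k$, and apply
Lemma~\ref{l:brake}\ref{brake} at time $k+1$. Since $a_{k+1}=a_k/9$, the resulting ratio
is at least $\frac95(1-1/L)^2(1-1/\tau_{k+1})^2$, which exceeds $3/2$ for large $j$. The
proof of Lemma~\ref{l:glue} uses only that $(\xi_n)$ increases to $+\infty$, which holds
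by \eqref{e:d}, and convergence on solvable problems. Applying it with $r_j=3/2$ and
$\Delta_j=j!$ gives the required problem.
\end{proof}

\section{Open problems}\label{s:open}

Three questions remain.
\begin{enumerate}[label=\textbf{Q\arabic*},leftmargin=*]
\item In case (D) with $\varrho=1$, which schedules give $h(x_n)\to\inf h$ for every
problem?
\item The problems in Theorem~\ref{t:lower} are infinite-dimensional. What replaces
$\varrho$ in a space of fixed finite dimension?
\item Lemma~\ref{l:store} needs the classical sequence and a piecewise constant step
size. What is the exact criterion for arbitrary decreasing step sizes, or for step decay
combined with the parameters of \cite{CD}?
\end{enumerate}

\end{document}
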